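# MARKOVIAN SEQUENTIAL CONTROL PROCESSES: A SHORT PROOF OF DERMAN'S EXISTENCE THEOREM

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

The setting is that of Derman [6]. A system moves through a denumerable set $I$ of states at times $t=0,1,\ldots$. In state $i$ a controller selects one of the decisions $k=1,\ldots,K_i$ and pays $w_{ik}$. Whatever happened earlier, the next state is then $j$ with probability $q_{ij}(k)$, where $\sum_j q_{ij}(k)=1$.

Write $s_t=(y_0,d_0,\ldots,y_t,d_t)$ for a history of states and decisions, with $s_{-1}$ empty. A *rule* $R$ assigns to each past $s_{t-1}$ and present state $y_t$ a probability distribution $\{D_k(s_{t-1},y_t)\}$ on the decisions available at $y_t$. At time zero we write $D_k(y_0)$. We take rules to be defined on impossible histories as well, since their values there affect no cost. The class of all rules is $\mathcal R$. A rule is *non-randomized stationary* if, for some function $f$, it makes decision $f(i)$ at every visit to state $i$.

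Given the initial state $y_0$, the history $s_t$ has probability

$$p_R(s_t)=\prod_{u=0}^{t}D_{d_u}(s_{u-1},y_u)\;\prod_{u=1}^{t}q_{y_{u-1}y_u}(d_{u-1}). \tag{1}$$

Fix a discount factor $0<\alpha<1$, which we omit from the notation. The expected discounted cost of $R$ from state $i$ is

$$\psi(i,R)=\sum_{t=0}^{\infty}\alpha^t\sum_{s_t:\,y_0=i}p_R(s_t)\,w_{y_td_t}. \tag{2}$$

Derman proved that, when every $K_i$ is finite and the costs are bounded, a single non-randomized stationary rule minimizes (2) over $\mathcal R$ for all $i$. He obtained an optimal rule from the theorems of Tychonoff and Scheffé, and made it stationary by an argument of Blackwell [3].

The usual later proofs pass through the optimality equation

$$V(i)=\min_k\Big\{w_{ik}+\alpha\sum_j q_{ij}(k)V(j)\Big\}.$$

One route solves this equation by the contraction mapping theorem and then identifies the solution with the least cost (Blackwell [4] and Denardo [5]; see Light [7] for a recent account). The other, which is the shortest I know, starts from $V(i)=\inf_R\psi(i,R)$. It derives the equation by conditioning on the first step, iterates it along minimizing decisions, and passes to the limit (see Ross [8, Chapter II] and, for a variant, Agarwal, Jiang, Kakade and Sun [1, Chapter 1]).

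The proof below keeps the conditioning on the first step and replaces the rest by one inequality for one real number. It uses neither the function $V$ nor the optimality equation. It also needs no compactness, fixed point theorem, iteration or passage to a limit.

## 2. Existence Theorem

**Theorem** (Derman). *Let $0<\alpha<1$, let every $K_i$ be finite, and let $\{w_{ik}\}$ be bounded. Then some non-randomized stationary rule $R_0$ satisfies*

$$\psi(i,R_0)=\min_{R\in\mathcal R}\psi(i,R)\qquad\text{for all } i\in I.$$

**Proof.** We name a rule $R_0$ and show that $\delta$, the supremum of what can be saved by using another rule, satisfies $\delta\le\alpha\delta$. The choice of $R_0$ is the familiar greedy one, in the form used by Barreto et al. [2] to improve on finitely many rules at once. Bounding a supremum by $\alpha$ times itself is a classical device in discounted problems (compare Shapley [9]).

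If $|w_{ik}|\le M$, then (2) converges absolutely and $|\psi|\le M/(1-\alpha)$. Put

$$c(i,k,S)=w_{ik}+\alpha\sum_j q_{ij}(k)\,\psi(j,S),\qquad S\in\mathcal R. \tag{3}$$

This is the cost of making decision $k$ in state $i$ and then starting the rule $S$. Conditioning on the first step takes the following standard form.

**Lemma.** *Let $R^{ik}$ be the rule that acts on each history as $R$ acts on that history with $(i,k)$ prefixed. Then*

$$\psi(i,R)=\sum_k D_k(i)\,c(i,k,R^{ik}). \tag{4}$$

*Proof.* The term $t=0$ of (2) is $\sum_kD_k(i)w_{ik}$. Each history in a later term has the form $(i,k,s)$, where $s$ is a history beginning at some state $j$. By (1),

$$p_R(i,k,s)=D_k(i)\,q_{ij}(k)\,p_{R^{ik}}(s).$$

The later terms therefore sum to $\alpha\sum_kD_k(i)\sum_jq_{ij}(k)\,\psi(j,R^{ik})$. This proves the lemma.

For each $i$, choose among the finitely many decisions one, $k=f(i)$, that minimizes

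$$\inf_{S\in\mathcal R}c(i,k,S).$$

Let $R_0$ be the non-randomized stationary rule given by $f$, and set

$$\delta=\sup_{j\in I,\;S\in\mathcal R}\big[\psi(j,R_0)-\psi(j,S)\big].$$

This number is finite because $\psi$ is bounded. For every $i\in I$ and $R\in\mathcal R$,

$$\psi(i,R_0)\;=\;c(i,f(i),R_0)\;\le\;\inf_{S}c(i,f(i),S)+\alpha\delta\;\le\;\psi(i,R)+\alpha\delta. \tag{5}$$

The equality is (4) for $R_0$, since $R_0^{ik}=R_0$. The first inequality holds because replacing $R_0$ by any $S$ in (3) saves at most $\alpha\delta$. The second holds because, by (4), $\psi(i,R)$ is an average of numbers $c(i,k,R^{ik})$, and by the choice of $f(i)$ none of them is below $\inf_S c(i,f(i),S)$.

Taking the supremum of $\psi(i,R_0)-\psi(i,R)$ in (5) gives $\delta\le\alpha\delta$. Hence $\delta\le0$, which is the theorem. ∎

## 3. Counter-Example

Finiteness of the $K_i$ was used only to choose $f$, and it cannot be omitted. With a single state and decisions $k=1,2,\ldots$ costing $1/k$, every rule has positive cost, while the infimum is zero.

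Boundedness of the costs made $\delta$ finite. To see what can happen otherwise, we rescale a standard stopping example, in the spirit of [6, Section 3]. Let $I=\{0,1,2,\ldots\}$, with state $0$ absorbing and free of cost. In state $i\ge1$, decision 1 is free and leads to $i+1$. Decision 2, "stop", leads to $0$ and costs

$$w_{i2}=-\Big(1-\frac1i\Big)\alpha^{1-i}.$$

If a rule $R$ started at $i\ge1$ stops at state $n$ with probability $\pi_n$, then

$$\psi(i,R)=-\alpha^{1-i}\sum_{n\ge i}\pi_n\Big(1-\frac1n\Big)>-\alpha^{1-i}.$$

Stopping at a large $n$ comes arbitrarily close to this bound. Thus every rule has finite cost, and none is optimal. The construction of Section 2 selects the rule that never stops, and for that rule $\delta=\sup_{i\ge1}\alpha^{1-i}=\infty$.

## 4. Remarks

The closest earlier existence proofs known to me are those of [1] and [8], and they too need identity (4). They can be trimmed to use only one of the two inequalities in the optimality equation. Three stages then remain: proving that inequality for $V$, iterating it to bound the $n$-period cost of a stationary rule, and disposing of the remainder as $n\to\infty$. Line (5) takes the place of all three, because it compares $R_0$ directly with its competitors. The ingredients are classical, and what is offered here is this shorter way of combining them.

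The proof never exchanges an infimum with a sum over states, and it never pastes rules together. Indeed, $\mathcal R$ may be replaced, in the definitions of $f$ and $\delta$, by any nonempty class closed under $R\mapsto R^{ik}$. Under the hypotheses of the theorem, (5) then shows that $R_0$ is at least as good as every rule of that class. Such improvement statements are due to Barreto et al. [2, Theorem 1] for finitely many stationary rules, and to Thakoor et al. [11, Theorem 4.2] for suffix-closed families of certain switching rules. From this point of view, Derman's theorem is a single improvement step applied to the class of all rules.

When every $K_i$ is finite, a lower bound on the costs is known to suffice (see Strauch [10]). The same choice of $f$ proves this, with an induction in place of $\delta$. Adding a constant to all costs, assume $w_{ik}\ge0$, so that (2)–(4) hold with values in $[0,\infty]$. Let $\psi_n(i)$ be the sum of the terms $t<n$ of (2) for $R_0$. The inequality $\psi_n(j)\le\psi(j,S)$, for all $j$ and $S$, is trivial when $n=0$. If it holds for $n$, then splitting off the first step as in the lemma gives

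$$\psi_{n+1}(i)=w_{if(i)}+\alpha\sum_jq_{ij}(f(i))\,\psi_n(j)\le\inf_Sc(i,f(i),S)\le\psi(i,R)$$

for all $i$ and $R$. It therefore holds for every $n$, and letting $n\to\infty$ yields $\psi(i,R_0)\le\psi(i,R)$.
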